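# Sparse Top-k and Isotonic Optimization: a Proof by Folding a Segment

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed top-$k$ operators of Sander et al. (2023) are defined by a minimization over $\mathbb{R}^n$. They are fast to evaluate because, after one sort, this minimization becomes an isotonic optimization problem. The existing proof of this reduction first aligns signs and then exchanges coordinates in pairs, with a separate inequality for each step. In this paper, we replace both steps by one telescoping sum. We sort every point of a line segment, as in Kato's proof of Lidskii's theorem, and apply Jensen's inequality once. The proof needs no auxiliary lemma, no induction and no treatment of ties, and it is the same for selection by value and by magnitude. It gives the full statement and extends it to nonseparable regularizers and arbitrary symmetric penalties.

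## 1. Introduction

Keeping the $k$ largest entries of a vector is a basic step in network pruning and in routing for mixtures of experts. Since this step is discontinuous, gradient-based training often uses a relaxation instead. Sander et al. (2023) obtain sparse relaxations by regularizing a linear program over the permutahedron. Relaxations of this type now appear in general-purpose libraries (Paulus et al., 2026).

The main result of Sander et al., on which all their algorithms rest, is a **reduction to isotonic optimization** (their Propositions 5 and 6). It says that a minimizer can be found among the vectors ordered like the input. For selection by magnitude, the order is that of the absolute values, and the signs also agree. Their proof establishes the signs and the order separately, and imports an exchange lemma from Blondel et al. (2020).

We derive both from one observation. If a point moves at constant velocity $d$, its sorted version follows a polygonal path whose velocity on each edge is a permutation of $d$. The total displacement is therefore an average of permutations of $d$. For sorting by magnitude, the same holds with signed permutations. The paper proceeds as follows.

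- Following related work (§2) and notation (§3), we state in §4 a reduction that assumes only symmetry of the two terms and convexity of one.
- In §5, we obtain the theorem of Sander et al. as a special case. Its entire proof is in Appendices A.1 and A.2.
- In §6, we compare the proof with earlier ones. We also show that a separate claim of that paper, differentiability everywhere, does not hold in general.

## 2. Related work

**Quadratic regularization.** When the regularizer is a squared Euclidean norm, one can expand the square and apply the rearrangement inequality. This yields the proximal operator of the sorted $\ell_1$ norm (Bogdan et al., 2013; Zeng & Figueiredo, 2014). The reduction is also known for reflection groups (Negrinho & Martins, 2014; Eberhard & Roshchina, 2014) and for nonconvex sorted penalties (Gagneux et al., 2025). Expanding the square is not an option for general $p$-norms.

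**Separable regularization.** Lim & Wright (2016) reduce uniformly separable Bregman projections onto the permutahedron and its signed version to isotonic optimization. Blondel et al. (2020) give a short proof for the permutahedron, using duality and a two-coordinate exchange inequality. The proof of Sander et al. (2023), which is the one we simplify, adds a nonlinearity and a step for the signs. The exchange method itself is classical (Lorentz, 1953; Day, 1972).

**Lidskii's theorem.** The inequality behind our proof is known. That $\mathrm{sort}(x)-\mathrm{sort}(u)$ is an average of permutations of $x-u$ is the diagonal case of a theorem of Lidskii (1950) on eigenvalues. See Day (1972) for vectors, and Bùi et al. (2025) for a version with general symmetries.

The idea of moving along a segment is also borrowed. Kato (1966, Chapter II, §6.5) proves Lidskii's theorem by integrating eigenvalue derivatives along a segment, and Lewis (1999) uses a nonsmooth mean value theorem. Paths folded into a Weyl chamber appear in Kapovich & Millson (2008). Our contribution is to observe that, for vectors, this idea needs only a finite sum, and that this sum proves the whole reduction. We have not seen the reduction proved in this way. None of the results in this section is used in our proofs.

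## 3. Background

**Notation.** For a permutation $\sigma$, we write $x_\sigma=(x_{\sigma_1},\dots,x_{\sigma_n})$. Sorting is in descending order, with ties broken arbitrarily. Absolute values and the product $\circ$ act coordinatewise. The convex conjugate of $R$ is $R^*(z)=\sup_y\,\langle z,y\rangle-R(y)$.

**Relaxed operators.** Fix weights $w_1\ge\dots\ge w_n$, and let $P(w)$ be the convex hull of the permutations of $w$. Given $\phi:\mathbb{R}\to\mathbb{R}$, put $\varphi(u)=(\phi(u_1),\dots,\phi(u_n))$ and

$$
f_\varphi(u,w)=\max_{y\in P(w)}\langle\varphi(u),y\rangle=\max_{\pi}\,\langle\varphi(u),w_\pi\rangle .
$$

For an input $x\in\mathbb{R}^n$ and a proper convex regularizer $R$, the operator of Sander et al. returns $y^\star=\nabla R^*(x-u^\star)$, where $u^\star$ solves

$$
\min_{u\in\mathbb{R}^n}\ R^*(x-u)+f_\varphi(u,w). \tag{1}
$$

Suppose that $w$ consists of $k$ ones followed by zeros. Then $\phi(t)=t$ gives the relaxed top-$k$ mask, and $\phi(t)=t^2/2$ gives the relaxed top-$k$ in magnitude.

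**Two ways of sorting.** Throughout, $(\Gamma,K,T)$ is either row of this table.

| Setting | Finite group $\Gamma$ | Closed convex cone $K$ | Sorting map $T(z)$ |
|---|---|---|---|
| By value | permutation matrices | $v_1\ge\dots\ge v_n$ | $\mathrm{sort}(z)$ |
| By magnitude | signed permutation matrices | $v_1\ge\dots\ge v_n\ge0$ | $\mathrm{sort}(\lvert z\rvert)$ |

In both rows, the definition of sorting says the following:

$$
\text{for each } z,\text{ some } A\in\Gamma \text{ has } Az\in K,\text{ and every such } A \text{ gives } Az=T(z). \tag{2}
$$

We call a function $G$ **invariant** if $G(Az)=G(z)$ for all $A\in\Gamma$ and $z\in\mathbb{R}^n$.

## 4. Proposed approach

We replace the two terms of (1) by general functions $G$ and $H$, keeping only the properties that the proof uses.

> **Proposition 1** (Reduction to the cone).
> Let $G,H:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be invariant, with $G$ convex. Then, for all $x,u\in\mathbb{R}^n$,
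> $$G\big(T(x)-T(u)\big)\le G(x-u). \tag{3}$$
> Fix $x$ and any $Q\in\Gamma$ such that $s=Qx$ lies in $K$. Define
> $$F(u)=G(x-u)+H(u),\qquad E(v)=G(s-v)+H(v).$$
> If $v^\star$ minimizes $E$ over $K$, then $Q^{-1}v^\star$ minimizes $F$ over $\mathbb{R}^n$, with the same value. Conversely, if $u^\star$ minimizes $F$, then $T(u^\star)$ minimizes $E$ over $K$.

The proof, in Appendix A.1, follows the segment from $u$ to $x$ and adds up the displacements of its image under $T$.

**Example.** Take $u=(0,2)$ and $x=(3,1)$, so that $x-u=(3,-1)$. The two coordinates cross halfway along the segment, and

$$
\mathrm{sort}(x)-\mathrm{sort}(u)=(1,1)=\tfrac12(-1,3)+\tfrac12(3,-1).
$$

A change of sign works in the same way. For the scalars $u=-1$ and $x=2$, the segment crosses zero after a third of its length, and $|x|-|u|=\tfrac13(-3)+\tfrac23(3)$. In both examples, Jensen's inequality gives (3).

## 5. Algorithms

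**Recovering the theorem of Sander et al.** Taking $G=R^*$ and $H=f_\varphi(\cdot,w)$ gives their Propositions 5 and 6.

> **Proposition 2** (Reduction to isotonic optimization).
> Let $R(y)=\sum_i r(y_i)$, and consider
> $$\min_{v\in K}\ R^*(s-v)+f_\varphi(v,w). \tag{4}$$
>
> **(a)** Let $\phi(t)=t$. Let $\sigma$ sort $x$, and take $s=x_\sigma$ and $K=\{v_1\ge\dots\ge v_n\}$. If $v^\star$ solves (4), then $v^\star_{\sigma^{-1}}$ solves (1).
>
> **(b)** Let $\phi$ and $r^*$ be even and nondecreasing on $\mathbb{R}_+$. Let $\sigma$ sort $|x|$, and take $s=|x|_\sigma$ and $K=\{v_1\ge\dots\ge v_n\ge0\}$. If $v^\star$ solves (4), then $\mathrm{sign}(x)\circ v^\star_{\sigma^{-1}}$ solves (1).
>
> In both cases, (4) has a solution exactly when (1) does. If (1) has a unique solution $u^\star$, then $v^\star$ is unique and the formula returns $u^\star$.

Appendix A.2 checks that this is an instance of Proposition 1. Each zero coordinate of $x$ may be given either sign $\pm1$. The convention $\mathrm{sign}(0)=0$ is also valid whenever $u^\star$ is unique or $w\ge0$ (Appendix B.1).

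**Evaluating the operator.** Two standard facts connect the reduction to an algorithm. Appendices A.3 and A.4 prove them, so that nothing needs to be imported from Sander et al.

> **Proposition 3** (Separable form).
> In both cases of Proposition 2, the objective of (4) equals $\sum_i h_i(v_i)$ on $K$, where $h_i(t)=r^*(s_i-t)+w_i\phi(t)$.

For convex $h_i$, this is the type of problem that the pool adjacent violators algorithm solves (Best et al., 2000).

> **Proposition 4** (Output of the operator).
> Let $R$ be finite and convex, with $R^*$ finite and differentiable, and let $H=f_\varphi(\cdot,w)$ be convex. Then (1) has a solution. For any solution $u^\star$, the vector $y^\star=\nabla R^*(x-u^\star)$ attains
> $$M(x)=\sup_y\ \langle x,y\rangle-H^*(y)-R(y).$$
> Moreover, $M(x)$ is the value of (1), and $y^\star=\nabla M(x)$.

These hypotheses hold for both relaxed top-$k$ operators when $R=\frac{\lambda}{p}\|\cdot\|_p^p$, with $\lambda>0$ and $1<p<\infty$.

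## 6. Discussion

**Comparison with the exchange proof.** The shortest earlier proof we know at this generality is that of Sander et al. (Appendix A.5), together with Lemma 4 of Blondel et al. (2020). Both their proof and ours use a change of variables. The other ingredients compare as follows.

| Ingredient | Exchange proof | Present proof |
|---|---|---|
| Signs | reverse triangle inequality and monotonicity of $r^*$ | no separate step |
| Order | two-coordinate convexity lemma | one telescoping sum and Jensen's inequality |
| From one swap to a full sort | termination or strictness argument | not needed |
| Rearrangement inequality | an input | a consequence (Appendix A.3) |
| Separability of $R$ | used for both signs and order | not needed for Proposition 1 |

The third row cannot be skipped. The exchange inequality is an equality when two coordinates of $v^\star$ coincide, as they do inside every pooled block. A single swap therefore does not give the contradiction stated by Sander et al. The gap is easily repaired by an induction on inversions, which our proof does not need.

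**Differentiability.** Sander et al. also state that their operators are differentiable everywhere for $1<p<2$, and that $v^\star$ is differentiable in $s$ (their Proposition 7). Their derivation holds the pooled blocks fixed. These claims are not part of the reduction, and they can fail where the blocks change.

> **Proposition 5** (A kink in the relaxed top-2 mask).
> Let $\phi(t)=t$, $w=(1,1,0)$ and $R=\frac1p\|\cdot\|_p^p$, with $1<p\le2$. Along the line $x=(t,0,0)$, neither $y^\star$ nor $v^\star$ is differentiable at $t=1-2^{1-p}$.

The computation is in Appendix A.5. The kink occurs where the bound $y_1\le1$ becomes active.

## 7. Conclusion

Sorting folds a segment into a polygonal path whose velocities are permutations, or signed permutations, of the original velocity. With Jensen's inequality, this proves both forms of the reduction to isotonic optimization at once. The argument uses only symmetry and the convexity of $R^*$.

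## A. Proofs

### A.1. Reduction to the cone – Proof of Proposition 1

Let $z(t)=u+t(x-u)$. For each $A\in\Gamma$, the set $I_A=\{t\in[0,1]:Az(t)\in K\}$ is a closed interval, possibly empty, because $K$ is closed and convex. By (2), these finitely many intervals cover $[0,1]$. Let $0=t_0<\dots<t_m=1$ be their endpoints. Each piece $[t_{j-1},t_j]$ lies in some $I_{A_j}$, namely any one that contains its midpoint.

On that piece $T(z(t))=A_jz(t)$, by (2). Summing the increments gives

$$
T(x)-T(u)=\sum_{j=1}^m (t_j-t_{j-1})\,A_j(x-u).
$$

The coefficients are positive and sum to one. Since $G$ is convex and invariant, (3) follows.

Now $s=T(x)$ and $H(T(u))=H(u)$, so (3) gives $E(T(u))\le F(u)$. Invariance also gives $F(Q^{-1}v)=E(v)$. If $v^\star$ minimizes $E$ over $K$, then for every $u\in\mathbb{R}^n$,

$$
F(Q^{-1}v^\star)=E(v^\star)\le E(T(u))\le F(u).
$$

If $u^\star$ minimizes $F$, then $E(T(u^\star))\le F(u^\star)\le F(Q^{-1}v)=E(v)$ for every $v\in K$. ∎

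### A.2. Isotonic optimization – Proof of Proposition 2

The function $G(z)=R^*(z)=\sum_i r^*(z_i)$ is convex, being a conjugate. Both $G$ and $H(u)=\max_\pi\langle\varphi(u),w_\pi\rangle$ are unchanged by permutations. In case (b), they are also unchanged by sign changes, since $r^*$ and $\phi$ are even.

Apply Proposition 1 with $Qz=z_\sigma$ in case (a) and $Qz=(\mathrm{sign}(x)\circ z)_\sigma$ in case (b). The stated vectors are exactly $Q^{-1}v^\star$. Uniqueness passes from (1) to (4) because $Q^{-1}$ is injective. ∎

### A.3. Separable form – Proof of Proposition 3

For $v\in K$, the vector $a=\varphi(v)$ is in descending order. Apply (3) to the pair $(a,w_\pi)$, sorting by value, with $G=\|\cdot\|_2^2$. This gives $\|a-w\|_2^2\le\|a-w_\pi\|_2^2$, that is, $\langle a,w_\pi\rangle\le\langle a,w\rangle$. Hence $f_\varphi(v,w)=\sum_i w_i\phi(v_i)$. ∎

### A.4. Output of the operator – Proof of Proposition 4

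This is the usual Fenchel duality argument. Let $F$ be the objective of (1). For every $c>0$,

$$
R^*(z)\ge c\|z\|_2-\max_{\|y\|_2\le c}R(y).
$$

The finite convex function $H$ has an affine minorant, so $F$ is coercive. Being continuous, $F$ has a minimizer.

Let $u^\star$ be any minimizer. For any $u$ and $t\downarrow0$, convexity of $H$ gives

$$
0\le F\big(u^\star+t(u-u^\star)\big)-F(u^\star)\le t\big(H(u)-H(u^\star)-\langle y^\star,u-u^\star\rangle\big)+o(t).
$$

Thus $y^\star$ is a subgradient of $H$ at $u^\star$, so $H^*(y^\star)=\langle y^\star,u^\star\rangle-H(u^\star)$. Since $R=R^{**}$, we also have $R(y^\star)=\langle y^\star,x-u^\star\rangle-R^*(x-u^\star)$. For every $x'$, it follows that

$$
F(u^\star)+\langle y^\star,x'-x\rangle\ \le\ M(x')\ \le\ R^*(x'-u^\star)+H(u^\star).
$$

The lower bound is the value obtained by choosing $y=y^\star$. The upper bound is the Fenchel–Young inequality applied to $H$ and to $R$. At $x'=x$, both bounds have value $F(u^\star)$ and gradient $y^\star$, which proves the remaining claims. ∎

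### A.5. A kink – Proof of Proposition 5

Here $H$ is the support function of $P(w)$, so $H^*$ is zero on $P(w)$ and $+\infty$ elsewhere. By Proposition 4, $y^\star$ maximizes $ty_1-R(y)$ over $P(w)$. Strict concavity and symmetry force $y_2^\star=y_3^\star$. The points of $P(w)$ with this property are $(a,1-a/2,1-a/2)$ for $a\in[0,1]$.

The derivative of the objective in $a$ is $t-\psi(a)$, where

$$
\psi(a)=a^{p-1}-(1-a/2)^{p-1}.
$$

This function increases strictly from $-1$ to $t_0=1-2^{1-p}>0$. Hence $y_1^\star=\psi^{-1}(t)$ for $-1\le t\le t_0$, and $y_1^\star=1$ for $t\ge t_0$. At $t_0$, the right derivative of $y_1^\star$ is zero and the left derivative is

$$
\frac1{\psi'(1)}=\frac1{(p-1)(1+2^{1-p})}>0 .
$$

So $y^\star$ is not differentiable at $t_0$.

Near $t_0$ the input is already sorted, so $s=x$ and $y^\star=\nabla R^*(s-v^\star)$. We have $R^*=\frac1q\|\cdot\|_q^q$ with $q=p/(p-1)\ge2$, so $\nabla R^*$ is continuously differentiable. If $v^\star$ were differentiable at $t_0$, then $y^\star$ would be too. ∎

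## B. Additional material

### B.1. The sign of zero

Proposition 2(b) holds for every choice of signs $\pm1$ at the zero coordinates of $x$. If (1) has a unique solution, all these choices give the same vector. That vector must vanish wherever $x$ does, so the convention $\mathrm{sign}(0)=0$ returns it as well.

Without uniqueness, suppose that $w\ge0$. Replacing $u_i$ by $0$ wherever $x_i=0$ increases neither $r^*(x_i-u_i)$ nor $\phi(u_i)$. It therefore does not increase the objective of (1), and the convention again yields a solution.

If both conditions fail, a sign $\pm1$ may be necessary. For $n=1$, $x=0$, $w=-1$, $\phi(t)=|t|$ and $r(t)=t^2/2$, the solutions of (1) are $u=\pm1$.
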